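# FeDXL Revisited: A Short Convergence Proof for Federated Deep X-Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Guo, Jin, Luo and Yang (2023) on federated optimization of $\mathbb E_z f(\mathbb E_{z'}\ell(w;z,z'))$. Their algorithm FeDXL2 keeps two moving averages, one for the inner function and one for the gradient. We write both as the same linear recursion with a deterministic coefficient, so that one triangle inequality controls both. A covariance calculation handles the dependence created by sharing old predictions, and also yields the theorem for FeDXL1. All constants are independent of the number of clients and of the largest local sample size $M$. We recover the original complexities and show that longer rounds reduce the number of communications from $O(\sqrt M/\epsilon^3)$ to $O(1/\epsilon^3)$.

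## 1. Introduction

We study the deep X-risk optimization (DXO) problem

$$
\min_{w\in\mathbb R^d}F(w)=\mathbb E_{z\sim P_1}f(g(w,z)),\qquad g(w,z)=\mathbb E_{z'\sim P_2}\ell\big(h(w,z),h(w,z')\big) \tag{1}
$$

in federated learning (FL). Here $h$ is a scalar prediction score, $\ell$ is a pairwise loss, and $f$ may be nonconvex. Two finite data sets $\mathcal S_1,\mathcal S_2$ are partitioned among $N$ clients, with client $i$ holding $\mathcal S_1^i,\mathcal S_2^i$. The distribution $P_m$ picks a uniform client $i$ and then a uniform point of $\mathcal S_m^i$. We put $M=\max_i|\mathcal S_1^i|$.

A client needs other clients' data to estimate its share of $\nabla F$. The FeDXL algorithms of Guo et al. (2023) substitute scores recorded in the previous round. The main theorem of that paper (Theorem 3.4 there) treats nonlinear $f$. It gives an $\epsilon$-stationary point in $O(\sqrt M/\epsilon^3)$ rounds with $O(M/\epsilon^4)$ samples per client.

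The original proof derives separate one-step recursions for the squared errors of the two moving averages. Squaring creates inner products between the current error and noise from old samples. These quantities need not be independent, and much of the proof is spent separating them. We instead solve the linear recursion first and take norms afterwards, so these inner products never appear.

Our contributions are the following.

- We prove the FeDXL2 theorem from two elementary lemmas and the descent inequality. The algorithm is unchanged, including its sampling without replacement, and local sample sizes may be arbitrarily unequal.
- We deduce the FeDXL1 theorem, with its linear speed-up, from the first lemma.
- We obtain a bound for general parameters, which removes $M$ from the number of rounds.

## 2. Related Work

**FL for DXO.** The closest work is Guo et al. (2023), and we know of no other proof of their FeDXL2 theorem. We keep their device of evaluating samples at the model from the start of the previous round, which they adapted from Yang et al. (2021). Bounding local drift through bounded gradients is standard for local SGD (Stich, 2019; Yu et al., 2019). Vangapally et al. (2026) extend the case of linear $f$ to cyclic client participation.

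**Centralized Compositional Optimization.** Wang et al. (2017) track the inner function by a moving average, and Ghadimi et al. (2020) add gradient momentum. Wang and Yang (2022) treat coupled finite sums with their algorithm SOX, analyzing the inner update as stochastic block coordinate descent. The original FeDXL2 proof extends that calculation to delayed samples. We avoid it, but follow the last two works in absorbing the tracking error into the negative term of the descent inequality.

**Analysis of Momentum.** Cutkosky and Mehta (2020, proof of Theorem 1) unroll a momentum error into initialization, drift and noise. Our Lemma C.1 is a mean-square version of their argument that allows bias and correlated noise. What we add is the reduction of both federated estimators to this form.

**Table 1.** Cost of reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ for nonlinear $f$.

| Method | Samples per machine | Rounds |
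|---|---|---|
| SOX (Wang and Yang, 2022) | $O(\lvert\mathcal S_1\rvert/\epsilon^4)$ | centralized |
| FeDXL2 (Guo et al., 2023); Theorem 3.4(a) below | $O(M/\epsilon^4)$ | $O(\sqrt M/\epsilon^3)$ |
| FeDXL2, Theorem 3.4(b) below | $O(M/\epsilon^4)$ | $O(1/\epsilon^3)$ |

## 3. FeDXL and Its Guarantees

We describe both algorithms with a single time index. Let $T=RK$. Round $r\in\{0,\dots,R\}$ consists of the steps $(r-1)K<t\le rK$, and the server averages the models at the end of each round. Let $w_{i,t}$ be the model of client $i$ after step $t$, including any averaging. Round $0$ only records scores, so $w_{i,t}=w_0$ for $t\le0$. Write

$$
\bar w_t=\frac1N\sum_iw_{i,t},\qquad \bar w^r=\bar w_{(r-1)K}.
$$

Thus $\bar w^r$ is the common model at the start of round $r$.

**Active parts.** At step $t$, client $i$ draws $z_{i,t}\in\mathcal S_1^i$ and $z'_{i,t}\in\mathcal S_2^i$ uniformly. It records two scores, $h(w_{i,t-1},\hat z_{i,t})$ and $h(w_{i,t-1},\hat z'_{i,t})$, under the *address* $(i,t)$. In FeDXL1 the hatted points are the points just drawn. In FeDXL2 they may be these points or a second draw; the proof covers both conventions.

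**Passive parts.** At the start of round $r\ge1$, each client uniformly shuffles the $NK$ records of each kind from round $r-1$. It then reads one of each kind per step. All draws and shuffles are independent. We denote the scores read at step $t$ by $p_{i,t},p'_{i,t}$, and the data points behind them by $y_{i,t}\in\mathcal S_1$, $y'_{i,t}\in\mathcal S_2$.

With $w=w_{i,t-1}$, the client computes

$$
\begin{aligned}
D^1_{i,t}&=\nabla_1\ell\big(h(w,z_{i,t}),p'_{i,t}\big)\nabla h(w,z_{i,t}),\\
D^2_{i,t}&=\nabla_2\ell\big(p_{i,t},h(w,z'_{i,t})\big)\nabla h(w,z'_{i,t}).
\end{aligned}
$$

From now on, $\lesssim$ and $O(\cdot)$ hide only factors determined by the constants in the relevant assumption. They hide no dependence on $M,N,K,R$ or the step sizes.

### 3.1 FeDXL1 for linear $f$

For $f(s)=s$, the local update is

$$
D_{i,t}=D^1_{i,t}+D^2_{i,t},\qquad w_{i,t}=w_{i,t-1}-\eta D_{i,t}.
$$

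**Assumption 3.1.** The loss $\ell$ is $C_\ell$-Lipschitz and $L_\ell$-smooth. Each $h(\cdot,z)$ is $C_h$-Lipschitz and $L_h$-smooth. Also $F(w_0)-\inf F\le\Delta$.

The last condition is used implicitly in the original proof.

**Theorem 3.2.** *Under Assumption 3.1, FeDXL1 satisfies*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar w^{r-1})\|^2\lesssim\frac1{\eta KR}+\frac\eta N+\eta^2K^2 .
$$

*For $N\le R^{1/3}$, $\eta=N/R^{2/3}$ and $K=\lceil R^{1/3}/N\rceil$, this is $O(R^{-2/3})$.*

**Remark.** This gives $O(1/\epsilon^3)$ rounds and $O(1/(N\epsilon^4))$ samples per client when $N\le1/\epsilon$. The proof is in Appendix B.

### 3.2 FeDXL2 for nonlinear $f$

Client $i$ now keeps a momentum vector $G_{i,t}$ and a scalar $u_t(z)$ for each $z\in\mathcal S_1^i$. Both are zero for $t\le0$. The server averages the momenta together with the models. The first record at address $(j,s)$ also carries $u_s(\hat z_{j,s})$, and $v_{i,t}$ denotes the value read along with $p_{i,t}$. The local update is

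$$
\begin{aligned}
u_t(z)&=u_{t-1}(z)+\gamma\,\mathbf 1\{z=z_{i,t}\}\big[\ell(h(w_{i,t-1},z),p'_{i,t})-u_{t-1}(z)\big],\\
D_{i,t}&=f'(u_t(z_{i,t}))\,D^1_{i,t}+f'(v_{i,t})\,D^2_{i,t},\\
G_{i,t}&=(1-\beta)G_{i,t-1}+\beta D_{i,t},\\
w_{i,t}&=w_{i,t-1}-\eta G_{i,t}.
\end{aligned}\tag{2}
$$

**Assumption 3.3.** The functions $\ell$ and $h$ are as in Assumption 3.1, $|\ell|\le C_0$, and $f$ is $C_f$-Lipschitz and $L_f$-smooth.

Guo et al. also assume variance and heterogeneity bounds, which we do not need separately.

**Theorem 3.4.** *Under Assumption 3.3 there is $c\in(0,1]$, depending only on the constants in that assumption, with the following property. If $\beta,\gamma\in(0,1]$ and $0<\eta\le c\min\{\beta,\gamma/M\}$, then FeDXL2 satisfies*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar w^r)\|^2\lesssim\delta^2:=\frac1{\eta KR}+\gamma+\frac\beta N+\eta^2K^2. \tag{3}
$$

*In particular, the left side is*

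*(a) $O(M^{1/3}/R^{2/3})$ for*

$$
\gamma=\frac{M^{1/3}}{R^{2/3}},\quad\beta=\frac1{M^{1/6}R^{2/3}},\quad\eta=\frac c{M^{2/3}R^{2/3}},\quad K=\lceil M^{1/3}R^{1/3}\rceil;
$$

*(b) $O(1/R^{2/3})$ for*

$$
\gamma=\beta=\frac1{R^{2/3}},\quad\eta=\frac c{MR^{2/3}},\quad K=\lceil MR^{1/3}\rceil.
$$

**Remark.** Part (a) is the original theorem with the original schedule. Its rate is displayed there as $O(R^{-2/3})$, and the dependence on $M$ appears in the accompanying count $R=O(\sqrt M/\epsilon^3)$, which (a) reproduces. Some dependence on $M$ is unavoidable for that schedule, since the model travels only $O(R^{2/3}/M^{1/3})$ in the whole run. Part (b) attains $O(R^{-2/3})$ uniformly in $M$. Both parts use $KR=O(M/\epsilon^4)$ samples per client. The proof is in Appendices A and C.

**Novelty of Analysis.** The update of $u(z)$ has a random coefficient, because $z$ is only occasionally sampled. We replace this coefficient by its mean and put the difference, a martingale increment, into the noise; see (7). Then $u(z)$ obeys the same kind of recursion as the momentum.

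As a result, we never compare $u$ with its value a round earlier. The original proof does, and bounds the squared change over a round by $\beta^2K^2C_0^2$ (proof of Lemma E.1 there), although $u$ is updated with weight $\gamma=\sqrt M\beta$. Our argument does not rely on that step.

## 4. Conclusion

The two estimators of FeDXL2 are instances of one linear recursion. Once the shared samples are evaluated at a frozen model, their weighted sums obey the same second-moment bound as independent noise, up to a constant. These two facts and the descent inequality give the convergence theorem.

## 5. Limitations

We treat full client participation, as the two main-text theorems of Guo et al. do, and not the partial-participation variant in their appendix. Schedule (b) saves rounds and model transmissions, but the total number of scores sent keeps the same order. We make no claim that $O(1/\epsilon^3)$ rounds is optimal.

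## References

- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. ICML, 2020. arXiv:2002.03305.
- Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 2020.
- Guo, Z., Jin, R., Luo, J., and Yang, T. FeDXL: Provable federated learning for deep X-risk optimization. ICML, 2023. arXiv:2210.14396.
- Stich, S. U. Local SGD converges fast and communicates little. ICLR, 2019.
- Vangapally, U., Wu, W., Chen, C., and Guo, Z. Communication-efficient federated AUC maximization with cyclic client participation. *TMLR*, 2026. arXiv:2601.01649.
- Wang, B. and Yang, T. Finite-sum coupled compositional stochastic optimization: Theory and applications. ICML, 2022. arXiv:2202.12396.
- Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.
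- Yang, Z., Lei, Y., Wang, P., Yang, T., and Ying, Y. Simple stochastic and online gradient descent algorithms for pairwise learning. NeurIPS, 2021.
- Yu, H., Yang, S., and Zhu, S. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. AAAI, 2019.

## A. Notations and Basic Bounds

A bar denotes an average over clients, and $r$ denotes the round containing step $t$. Let $\mathcal F_r$ be generated by the draws and shuffles of all rounds before $r$. Then $\bar w^r$ is $\mathcal F_r$-measurable.

Call a random sequence $(\xi_t)_{t=1}^T$ a **$V$-noise** if

$$
\mathbb E\Big\|\sum_tc_t\xi_t\Big\|^2\le V\sum_tc_t^2\qquad\text{for all deterministic }c_t\ge0.
$$

Martingale differences with second moments at most $V$ form a $V$-noise. The sum of a $V$-noise and a $V'$-noise is a $2(V+V')$-noise, whatever their dependence.

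**Smoothness.** Define

$$
\begin{aligned}
\psi_1(w,z,z')&=f'(g(w,z))\,\nabla_1\ell(h(w,z),h(w,z'))\,\nabla h(w,z),\\
\psi_2(w,z,z')&=f'(g(w,z))\,\nabla_2\ell(h(w,z),h(w,z'))\,\nabla h(w,z').
\end{aligned}
$$

Every factor is bounded and Lipschitz in $w$. Hence $\nabla F=\mathbb E_{P_1\times P_2}(\psi_1+\psi_2)$ satisfies $\|\nabla F\|\lesssim1$ and is $L$-Lipschitz with $L\lesssim1$.

**Latency.** Likewise $\|D_{i,t}\|\lesssim1$. In FeDXL2, taking convex combinations gives $\|G_{i,t}\|\lesssim1$ and $|u_t(z)|\le C_0$. So a local step moves a model by $O(\eta)$, and averaging does not increase the largest distance to a given point. Therefore

$$
\|w_{j,s}-\bar w^{r-1}\|+\|\bar w_s-\bar w^{r-1}\|\lesssim\eta K\qquad\text{for all }j\text{ and }(r-2)K\le s\le rK. \tag{4}
$$

In particular, every score used in round $r$ is within $O(\eta K)$ of the score of the same point at $\bar w^{r-1}$.

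**Lemma A.1 (shared samples).** *Let $\psi$ be a deterministic function with $\|\psi\|\le B$, and set*

$$
X_{i,t}=\psi(\bar w^{r-1},z_{i,t},y'_{i,t})-\mathbb E_{z\sim\mathcal S_1^i,\,z'\sim P_2}\,\psi(\bar w^{r-1},z,z').
$$

*Then $\mathbb E[X_{i,t}\mid\mathcal F_{r-1}]=0$, and for all deterministic $c_{i,t}\ge0$,*

$$
\mathbb E\Big\|\sum_{i,t}c_{i,t}X_{i,t}\Big\|^2\le4B^2\sum_{i,t}c_{i,t}^2 .
$$

*The same holds for the pairs $(y_{i,t},z'_{i,t})$, centered using $z\sim P_1$ and $z'\sim\mathcal S_2^i$.*

*Proof.* Fix a round $r$ and condition on $\mathcal F_{r-1}$. This fixes $\bar w^{r-1}$ and leaves the law of the draws and shuffles of rounds $r-1$ and $r$ unchanged. Each address read is uniform among $NK$ possibilities, so $y'_{i,t}\sim P_2$ independently of $z_{i,t}$. Thus $X_{i,t}$ has mean zero. Let $\mu_i(a)$ be its mean given that address $a$ is read. This is the same for all $t$ in the round, and $\sum_a\mu_i(a)=0$.

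Take two distinct terms $X_{i,t},X_{j,s}$ of the round, with addresses $A,A'$. Given the addresses, the terms are independent if $A\ne A'$. If $A=A'$, their conditional covariance is at most $B^2$ by Cauchy–Schwarz. Since $\Pr(A=A')\le1/(NK)$,

$$
\mathbb E\langle X_{i,t},X_{j,s}\rangle\le\mathbb E\langle\mu_i(A),\mu_j(A')\rangle+\frac{B^2}{NK}.
$$

If $i\ne j$, the first term on the right is zero, because the shuffles are independent. If $i=j$, it is nonpositive, because $(A,A')$ is a uniform pair of distinct addresses and

$$
\sum_{a\ne a'}\langle\mu_i(a),\mu_i(a')\rangle=-\sum_a\|\mu_i(a)\|^2 .
$$

So the weighted sum $Y_r$ of the $NK$ terms of round $r$ satisfies, with sums over that round,

$$
\mathbb E\|Y_r\|^2\le B^2\sum c_{i,t}^2+\frac{B^2}{NK}\Big(\sum c_{i,t}\Big)^2\le2B^2\sum c_{i,t}^2 .
$$

Now remove the conditioning. Each $Y_r$ is $\mathcal F_{r+1}$-measurable and has mean zero given $\mathcal F_{r-1}$. Hence the $Y_r$ with even $r$ are orthogonal, as are those with odd $r$. Adding the two sums costs a factor of $2$. The other kind of pair is symmetric. ∎

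Define the frozen estimator

$$
D^*_{i,t}=\psi_1(\bar w^{r-1},z_{i,t},y'_{i,t})+\psi_2(\bar w^{r-1},y_{i,t},z'_{i,t}).
$$

Applying Lemma A.1 to $\psi_1$ and $\psi_2$ with $c_{i,t}=c_t/N$ gives

$$
\bar D^*_t=\nabla F(\bar w^{r-1})+\xi^*_t,\qquad\mathbb E[\xi_t^*\mid\mathcal F_{r-1}]=0,\qquad\xi^*\text{ is an }O(1/N)\text{-noise}. \tag{5}
$$

## B. Analysis of FeDXL1

*Proof of Theorem 3.2.* Let $S$ be the left side of the claimed bound and put $\tau=\eta K$. Let $d_r$ be the average of $\bar D_t$ over round $r$, with $d_0=0$. Then $\bar w^{r+1}=\bar w^r-\tau d_r$. By (4), $\|D_{i,t}-D^*_{i,t}\|\lesssim\tau$. So (5) gives, for $r\ge1$,

$$
d_r=\nabla F(\bar w^{r-1})+b_r+\zeta_r,\qquad\|b_r\|\lesssim\tau,\quad\mathbb E[\zeta_r\mid\mathcal F_{r-1}]=0,\quad\mathbb E\|\zeta_r\|^2\lesssim\frac1{NK}.
$$

By smoothness and $\|\nabla F(\bar w^r)-\nabla F(\bar w^{r-1})\|\le L\tau\|d_{r-1}\|$,

$$
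F(\bar w^{r+1})-F(\bar w^r)\le-\tau\langle\nabla F(\bar w^{r-1}),d_r\rangle+L\tau^2\big(\|d_{r-1}\|^2+\|d_r\|^2\big).
$$

The inner product has expectation at least $\frac12\mathbb E\|\nabla F(\bar w^{r-1})\|^2-O(\tau^2)$. Summing over $r$ yields

$$
S\lesssim\frac1{\tau R}+\tau^2+\tau\Big(S+\tau^2+\frac1{NK}\Big).
$$

If $\tau$ is below a sufficiently small constant, we absorb $\tau S$ into the left side and obtain the claim. Otherwise $S\lesssim1\lesssim\tau^2$. The stated schedule has $R^{-1/3}\le\tau\le2R^{-1/3}$ and $\eta/N=R^{-2/3}$. ∎

## C. Analysis of FeDXL2

For a random sequence $x$, we use the norm

$$
\|x\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|x_t\|^2\Big)^{1/2}.
$$

**Lemma C.1 (moving averages).** *Let $0<\alpha\le1$ and*

$$
x_t=(1-\alpha)x_{t-1}+\alpha(m_t+b_t+\xi_t),
$$

*where $x_0,m_0$ are deterministic and $\xi$ is a $V$-noise. With $\dot m_t=m_t-m_{t-1}$,*

$$
\|x-m\|_T\le\frac{\|x_0-m_0\|}{\sqrt{\alpha T}}+\|b\|_T+\frac{\|\dot m\|_T}\alpha+\sqrt{\alpha V}.
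$$

*No independence among $m$, $b$ and $\xi$ is required.*

*Proof.* The error $e_t=x_t-m_t$ obeys $e_t=(1-\alpha)e_{t-1}+\alpha(q_t+\xi_t)$, where $q_t=b_t-\frac{1-\alpha}\alpha\dot m_t$. With $\pi_k=\alpha(1-\alpha)^k$, this gives

$$
e_t=(1-\alpha)^te_0+\sum_{k=0}^{t-1}\pi_kq_{t-k}+\sum_{k=0}^{t-1}\pi_k\xi_{t-k}.
$$

We bound each term in $\|\cdot\|_T$. For the first, $\sum_{t\ge1}(1-\alpha)^{2t}\le1/\alpha$. The second is a combination of delayed copies of $q$, padded with zeros, with total weight at most $1$. Its norm is therefore at most $\|q\|_T\le\|b\|_T+\|\dot m\|_T/\alpha$. The third has second moment at most $V\sum_k\pi_k^2\le\alpha V$ for every $t$. ∎

Put $\rho=\eta\max\{1/\beta,M/\gamma\}$, so that the step size condition of Theorem 3.4 reads $\rho\le c$. Until $c$ is chosen we assume only $\rho\le1$, and hidden constants do not depend on $\rho$. With $\delta$ as in (3),

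$$
\max\Big\{\frac M{\gamma T},\ \frac1{\beta T},\ \eta,\ \gamma^2,\ \frac1R\Big\}\le\delta^2. \tag{6}
$$

Indeed, the first two entries are at most $1/(\eta T)$ and the next two are at most $\gamma$. The last is at most $1/(\eta KR)$ if $\eta K\le1$, and at most $\eta^2K^2$ otherwise.

### C.1 Analysis of the inner estimator $u$

Let $e_t(z)=u_t(z)-g(\bar w_t,z)$. Fix $z\in\mathcal S_1^i$ and write

$$
n=|\mathcal S_1^i|,\qquad I_t=\mathbf 1\{z_{i,t}=z\},\qquad\lambda_t=\ell(h(w_{i,t-1},z),p'_{i,t}).
$$

The first line of (2) is exactly

$$
u_t(z)=\Big(1-\frac\gamma n\Big)u_{t-1}(z)+\frac\gamma n(\lambda_t+\nu_t),\qquad\nu_t=(nI_t-1)\big(\lambda_t-u_{t-1}(z)\big). \tag{7}
$$

Given all shuffles and all draws before step $t$, the values $\lambda_t$ and $u_{t-1}(z)$ are fixed and $I_t$ is Bernoulli$(1/n)$. So the $\nu_t$ are martingale differences with $\mathbb E\nu_t^2\le4nC_0^2$.

Next, (4) gives $\lambda_t=g(\bar w_t,z)+O(\eta K)+\chi_t$, where

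$$
\chi_t=\ell\big(h(\bar w^{r-1},z),h(\bar w^{r-1},y'_{i,t})\big)-g(\bar w^{r-1},z).
$$

Apply Lemma A.1 to $\psi(w,\cdot,z')=\ell(h(w,z),h(w,z'))$, with weights supported on client $i$. It shows that $\chi$ is a $4C_0^2$-noise, so $\chi+\nu$ is an $O(n)$-noise.

We can now use Lemma C.1 with $\alpha=\gamma/n$ and $m_t=g(\bar w_t,z)$. Since $\bar w_t=\bar w_{t-1}-\eta\bar G_t$, we have $|\dot m_t|\lesssim\eta\|\bar G_t\|$. As $n\le M$, every $z\in\mathcal S_1$ satisfies

$$
\|e(z)\|_T\lesssim\sqrt{\frac M{\gamma T}}+\eta K+\frac{M\eta}\gamma\|\bar G\|_T+\sqrt\gamma\lesssim\delta+\rho\|\bar G\|_T. \tag{8}
$$

### C.2 Analysis of the gradient estimator

Averaging at the server preserves $\bar G_t$. So by (2) and (5),

$$
\bar G_t=(1-\beta)\bar G_{t-1}+\beta\big(\nabla F(\bar w_t)+b_t+\xi^*_t\big),\qquad b_t=\bar D_t-\bar D_t^*+\nabla F(\bar w^{r-1})-\nabla F(\bar w_t).
$$

It remains to bound $b$. One step changes $u(z)$ by at most $2C_0\gamma$. Hence, by (4) and (6), every step $s$ of round $r-1$ or $r$ satisfies

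$$
|u_s(z)-g(\bar w^{r-1},z)|\le|e_{s-1}(z)|+O(\delta).
$$

Let $(j,s)$ be the address of $v_{i,t}$. Comparing the bounded Lipschitz factors of $D_{i,t}$ and $D^*_{i,t}$ one at a time gives

$$
\|D_{i,t}-D^*_{i,t}\|\lesssim\delta+|e_{t-1}(z_{i,t})|+|e_{s-1}(\hat z_{j,s})|.
$$

Put $U_k=\sum_zP_1(z)\,\mathbb E\,e_k(z)^2$. Points drawn at step $k$ are independent of the function $e_{k-1}$. The address $(j,s)$ is uniform and independent of $\mathcal F_r$. Therefore

$$
\frac1N\sum_i\mathbb E\,e_{t-1}(z_{i,t})^2=U_{t-1},\qquad\mathbb E\,e_{s-1}(\hat z_{j,s})^2=\frac1K\sum_{k\in\text{round }r-1}U_{k-1}.
$$

Apply Jensen's inequality over clients and sum over $t$. Since $U_k\le C_0^2$ for $k\le0$,

$$
\|b\|_T^2\lesssim\delta^2+\frac1T\sum_{k=-K}^{T-1}U_k\lesssim\delta^2+\frac1R+\max_z\|e(z)\|_T^2 .
$$

By (6) and (8), $\|b\|_T\lesssim\delta+\rho\|\bar G\|_T$. Lemma C.1 with $\alpha=\beta$ and $m_t=\nabla F(\bar w_t)$ now gives

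$$
\|\bar G-\nabla F(\bar w)\|_T\lesssim\frac1{\sqrt{\beta T}}+\|b\|_T+\frac\eta\beta\|\bar G\|_T+\sqrt{\frac\beta N}\lesssim\delta+\rho\|\bar G\|_T. \tag{9}
$$

### C.3 Proof of Theorem 3.4

Smoothness, with the expansion taken at $\bar w_t$, gives

$$
F(\bar w_t)-F(\bar w_{t-1})\le-\eta\langle\nabla F(\bar w_t),\bar G_t\rangle+\frac{L\eta^2}2\|\bar G_t\|^2 .
$$

Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, sum over $t$ and take expectations. Any two values of $F$ differ by at most $2C_fC_0$, and $\|\bar G_t\|\lesssim1$. With (6) and (9), we obtain

$$
\begin{aligned}
\|\nabla F(\bar w)\|_T^2+\|\bar G\|_T^2&\le\|\bar G-\nabla F(\bar w)\|_T^2+O\Big(\frac1{\eta T}+\eta\Big)\\
&\le C\big(\delta^2+\rho^2\|\bar G\|_T^2\big),
\end{aligned}
$$

where $C\ge1$ depends only on the constants in Assumption 3.3.

Choose $c=C^{-1/2}$. For $\rho\le c$, the last term is absorbed by the left side, leaving $\|\nabla F(\bar w)\|_T^2\le C\delta^2$. By (4), $\|\nabla F(\bar w^r)-\nabla F(\bar w_t)\|\lesssim\eta K\le\delta$ for every step $t$ of round $r$. This proves (3).

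Both schedules have $\eta=c\gamma/M\le c\beta$ and $\beta\le\gamma$.

For (a), suppose first that $R\ge\sqrt M$, so that $\gamma\le1$. Then $\eta K$ lies between $c(MR)^{-1/3}$ and twice that value, and each term of $\delta^2$ is $O(M^{1/3}/R^{2/3})$. If $R<\sqrt M$, the claim follows from $\|\nabla F\|\lesssim1$.

For (b), $\eta K$ lies between $cR^{-1/3}$ and twice that value, and each term of $\delta^2$ is $O(R^{-2/3})$. ∎
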